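# Global Convergence of the Implicit Barrier-Projection Method for Strictly Feasible Linear Cone Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear programming over a product of half-lines, second-order cones, and real semidefinite cones is studied. The implicit barrier-projection method, which coincides with the inverse-barrier multiplier method, is run with exact steps and any fixed step size from any interior point. If the problem is strictly feasible and solvable and its equality constraints are independent, the primal and dual iterates converge to optimal solutions. Neither nondegeneracy nor strict complementarity is assumed. The proof rests on a discrete counterpart of the finiteness conjecture for gradients, also proved here: if $\Psi$ is convex and semialgebraic, a sequence with $y_{k+1}\in\partial\Psi(y_k)$ enters and leaves each semialgebraic set only finitely often.

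**Keywords:** linear cone programming, barrier-projection method, modified barrier function, degeneracy, global convergence, non-oscillation.

## INTRODUCTION

The barrier-projection and barrier-Newton methods of Evtushenko and Zhadan [1] remove a cone constraint by a change of variables. Their extensions to semidefinite programming [2] and second-order cone programming [3] scale the search direction by Jordan multiplication. The convergence theorems in [2, 3] are local, and [3] requires nondegeneracy and strict complementarity. The same dynamics appears in [4], where its global convergence in continuous time is conjectured for positive definite costs. On the orthant, relative entropy gives global convergence. On a nonpolyhedral cone, the increment of the entropy contains a term of indefinite sign, caused by the rotation of eigenvectors.

This paper treats the implicit discrete method. It is also the multiplier method for Polyak's inverse modified barrier [5], whose matrix form underlies the solver PENNON [6]. For the orthant, it belongs to the theory of entropy-like proximal methods [7]. For matrix constraints and a fixed parameter, the convergence results known to the author are local and assume regularity of the solution [8, 9]. We prove primal and dual convergence from every interior point, for every fixed step size, on every strictly feasible solvable problem with independent equality constraints (Theorem 2). The steps are assumed exact, and no complexity bound is claimed.

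To control the eigenvectors, we show that iterations of the subdifferential of a convex semialgebraic function do not oscillate (Theorem 1). For gradient differential equations, this property is the finiteness conjecture of Moussu and Kurdyka (see [10]), for which proofs were recently presented in [11, 12]. Those results are not used here: a fixed step can change the small components of an iterate by large factors, so the iterates need not follow a flow. We do use Kurdyka's talweg argument [13], the idea of control functions from [10], and the decomposition theorem of [14].

Section 1 describes the method, and Section 2 collects semialgebraic tools. Sections 3 and 4 study the iterates near a manifold that approximates them. Non-oscillation is proved in Section 5 and convergence in Section 6. The Euclidean norm is denoted by $|\cdot|$, and $C$ denotes positive real constants that may change from line to line.

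## 1. THE PROBLEM AND THE ITERATIVE PROCESS

Let $\mathcal K$ be a finite product of half-lines, second-order cones, and cones of real positive semidefinite matrices, with the standard inner product. Denote the Jordan product by $x\circ v=L(x)v$ and its identity by $e$, and put $P(g)=2L(g)^2-L(g\circ g)$. Consider the dual pair

$$\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,u\rangle:\ c-\mathcal A^\top u\in\mathcal K\}.\tag{1}$$

We assume that $\mathcal A$ is surjective, that some $\bar x\in\operatorname{int}\mathcal K$ is feasible, and that the optimal value $f_*$ is finite. The dual problem then has a solution of value $f_*$.

Fix $\alpha>0$ and $x_0\in\operatorname{int}\mathcal K$, and let $g(u)=e+\alpha(c-\mathcal A^\top u)$. The method is

$$u_{k+1}=\mathop{\rm argmin}_{g(u)\in\operatorname{int}\mathcal K}\big[\langle x_k,g(u)^{-1}\rangle-\alpha\langle b,u\rangle\big],\qquad x_{k+1}=P\big(g(u_{k+1})^{-1}\big)x_k.\tag{2}$$

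The optimality condition in (2) is $\mathcal Ax_{k+1}=b$. Linearizing $P(g^{-1})$ at $g=e$ gives the barrier-projection step $x_k-2\alpha L(x_k)(c-\mathcal A^\top u)$, where

$$\mathcal AL(x_k)\mathcal A^\top u=\mathcal AL(x_k)c+(2\alpha)^{-1}(b-\mathcal Ax_k).$$

This is Eq. (14) of [3].

We represent all variables by block-diagonal symmetric matrices. A second-order block $(x^0,x^1,\dots)$ becomes $x^0I+\sum_{i\ge1}x^iE_i$, where the $E_i$ are traceless symmetric anticommuting involutions. After repeating blocks and normalizing the trace, this representation preserves Jordan products, inner products, and membership in the cone. It takes $P(g)x$ to $GXG$. Thus $x_k$ is represented by $X_k=Y_kY_k^\top$, where

$$Y_0=X_0^{1/2},\qquad Y_{k+1}=G(u_{k+1})^{-1}Y_k.\tag{3}$$

**Assertion 1.** *Process (2) is well defined, and $Y_{k+1}\in\partial\Psi(Y_k)$ for a convex semialgebraic function $\Psi$.*

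**Proof.** The domain in (2) contains every dual feasible point. The objective is strictly convex and tends to infinity at the boundary of the domain. It is coercive because $-\alpha\langle b,u\rangle=\langle\bar x,g(u)\rangle+\mathrm{const}$. Put

$$\Psi(Y)=\tfrac12\inf_u\big[\langle Y,G(u)^{-1}Y\rangle-\alpha\langle b,u\rangle\big],$$

with the same domain for $u$. The bracket is bounded below and jointly convex in $(Y,u)$. Hence $\Psi$ is convex, and $G(u_{k+1})^{-1}Y_k$ is a subgradient at $Y_k$. □

The notation of Sections 2–5 is independent of problem (1).

## 2. SEMIALGEBRAIC TOOLS

We use the standard facts on cell decomposition, selection, and Puiseux series [15]. We also use the following result of [14].

**(Q)** A semialgebraic subset of $\mathbb R^n$ is a finite union of semialgebraic sets, in each of which any two points are joined by a semialgebraic path of length at most $C(n)$ times their distance.

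Let $\mathbb M$ be a nonstandard extension of $\mathbb R$, saturated for families of continuum many conditions. Real sequences extend to infinite indices. Semialgebraic objects have real coefficients unless stated otherwise.

Write $\mu\preceq\nu$, or $\mu=O(\nu)$, if $|\mu|\le C|\nu|$ for some real $C$. Write $\mu\prec\nu$, or $\mu=o(\nu)$, if this holds for every real $C>0$. The symbols $\asymp$ and $\sim$ have the corresponding usual meanings. A quantity is *finite* if it is $O(1)$.

The *type* of a point of $\mathbb M^j$ is the set of points lying in the same semialgebraic sets. A *neighborhood* of the type is an open semialgebraic set containing it. The type is *generic* if the coordinates are algebraically independent over $\mathbb R$. Every semialgebraic function is smooth near a generic type. The germs of these functions form a real closed field $K$, which we identify with their values at any one point of the type. A *finite map* is a semialgebraic map with finite values on the type.

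Two principles will be used repeatedly.

*Saturation.* A semialgebraic $O$-estimate that is valid whenever certain arguments lie in given types holds, with a single real constant, on neighborhoods of those types. An $o$-estimate likewise holds with any prescribed positive constant.

*Selection.* Let $K\ne\mathbb R$. An $O$- or $o$-estimate on a set that is semialgebraic over $K$ need be checked only at points with coordinates in $K$, that is, along smooth semialgebraic selections. Indeed, the supremum of the relevant ratio either is attained within a factor of two at such a point, or equals $+\infty$. In the latter case the ratio is infinite at such a point.

**Assertion 2.** *Let $p$ be generic, and suppose that all points obtained by changing $p_i$ by at most $a$ have its type. Then $a|\partial_iw(p)|\le C|w(p)|$ for every semialgebraic $w$, with $C$ depending only on $w$ and the type.*

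**Proof.** A nonzero polynomial $F$ and its derivative $\partial_iF$ keep their signs on this segment. Markov's inequality, applied on the side where $|F|$ is smaller, gives $a|\partial_iF|\le C|F|$ on the middle half. So $F$ varies there by a bounded factor.

The same is true of $w$: it is algebraic over the rational functions, so some power of it is comparable to a rational function on the type. Finally, $\partial_iw$ is monotone on the segment and is therefore bounded at $p$ by the two difference quotients. □

**Definition 1.** A number $a\ge0$ is *negligible* at a generic point $p$ if every $p'$ with $|p'-p|\preceq a$ has the type of $p$.

Assertion 2, applied to all real multiples of a negligible $a$, gives

$$a|\nabla w(p)|\prec w(p),\qquad w(p')\sim w(p)\ \text{ for }|p'-p|\preceq a.\tag{4}$$

**Assertion 3.** *Let a set $Z$, functions $E$ and $\sigma\ge0$ on $Z$, and a map $\vartheta$ bounded by a real constant be semialgebraic over $K$. Suppose that $|dE|\le\sigma|d\vartheta|$ along each semialgebraic curve in $Z$, except at finitely many points. Then there are a finite set $F\subset K$ and a continuous nondecreasing function $\psi$, semialgebraic over $K$ and bounded by a real constant, such that*

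$$\sigma\psi'(E)\ge1\quad\text{if }E\notin F,\qquad \operatorname{dist}(E,F)\le C\sigma.$$

**Proof.** Let $m(t)=\inf\{\sigma:E=t\}$. If $m$ vanished on an interval, selecting points with $E=t$ and $\sigma\le\varepsilon$ would give a semialgebraic family of bounded curves of unbounded variation. This is impossible.

Outside finitely many values, select a point with $E=t$ and $\sigma\le2m(t)$. Along this curve, $2m|\vartheta'|\ge1$. Let $\psi$ be twice the accumulated variation of the coordinates of $\vartheta$. Choose a nonempty $F$ that contains the exceptional values and has $\psi'$ monotone on each complementary interval. Boundedness of $\psi$ then gives $\psi'(t)\operatorname{dist}(t,F)\le C$. □

**Assertion 4.** *Let $D(p,z)$ be semialgebraic, bounded, and Lipschitz in $z$ on a cube, with real constants, for $p$ in a generic type. There is a finite map $h$ such that, for $p,p'$ in that type,*

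$$|D(p,z)-D(p',z)|\le|h(p)-h(p')|.$$

*For a semialgebraic family of nonempty subsets $Z_p$ of a cube, there is likewise a finite $h$ such that each point of $Z_{p'}$ is within $|h(p)-h(p')|$ of a point of $Z_p$.*

**Proof.** The vectors $\nabla_pD$ at smooth points form a set bounded by an element of $K$. Otherwise they would tend to infinity along a Puiseux arc $z(\varepsilon)$ over $K$. The series $z(\varepsilon)$ and $D(p,z(\varepsilon))$ have no negative powers, and differentiation of their coefficients in $p$ creates none. This contradicts the chain rule.

Select points $z_i(p)$ whose gradients form a basis of the span of this set, with at least half the supremal volume. By Cramer's rule, every other gradient is a combination of these with coefficients at most two in absolute value. Let $h$ consist of the $z_i(p)$, the $D(p,z_i(p))$, and a bounded semialgebraic diffeomorphism of $p$. The chain rule gives $|d_pD|\le C|dh|$ at smooth points, on a neighborhood $U$ of the type. We may assume that $D$ is continuous over $U$.

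Apply (Q) to $h(U)$ and integrate along a path in the piece containing the image of the type. This is legitimate for generic $z$, and continuity covers all $z$. Rescaling $h$ proves the first claim. For the second, take $D=\operatorname{dist}(z,Z_p)$ and double $h$. □

## 3. FRAMES AND CHAINS

Let $\Psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex and semialgebraic. Write $y=(p,z)$, fix a generic type $\mathfrak p\subset\mathbb M^j$, and let $\gamma$ be semialgebraic with $D\gamma\prec1$ on $\mathfrak p$. Denote the graph of $\gamma$ by $S$, and identify $q=(p,\gamma(p))$ with $p$ as an argument of functions.

A *frame* is a pair $\omega=(q,a)$ with $q\in S$ and radius $a>0$. We use two kinds of manifolds $\Sigma$ of frames, each with a generic type $\mathfrak s$.

* *Ball frames:* $a=a(q)$ is a semialgebraic function with negligible values, and $\mathfrak s$ lies over $\mathfrak p$.
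* *Polar frames:* $\Sigma=S\times(0,\infty)$, and $\mathfrak s$ is the type of a frame over $\mathfrak p$ whose radius is negligible and is not comparable to $w(q)$ for any semialgebraic $w$.

Let $K$ be the field of $\mathfrak s$, and let $T(\omega)$ be the orthogonal projector onto the tangent space of $\Sigma$. By (4) and (Q), the tangents and secants of $\Sigma$ on $\mathfrak s$ are infinitely close to a fixed coordinate plane. Moreover, if $\omega\in\mathfrak s$, $\omega'\in\Sigma$, and $|\omega'-\omega|\preceq a\asymp a'$, then $\omega'\in\mathfrak s$. Assertion 2 therefore yields

$$a|\nabla w|\preceq w\quad(w\in K),\qquad |h(\omega')-h(\omega)|\prec|\omega'-\omega|/a\quad(h\text{ finite}).\tag{5}$$

For the second estimate, apply the first to $h$ minus its real standard part.

Given a point $y$ and a frame, put

$$\theta=(y-q)/a,\qquad \hat\theta=\big(\theta,\tfrac12(|\theta|^2-1)\big).$$

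Suppose that $y=(p,z)$ has $p\in\mathfrak p$, and let $\rho=|z-\gamma(p)|$. For ball frames assume $\rho\preceq a(p)$, and for polar frames assume that $\rho$ is positive and negligible.

Let $T$ be a projector infinitely close to the coordinate projector. In coordinates scaled by the radius, the equation $T\hat\theta=0$ is infinitely $C^1$-close to a nonsingular system saying that $q$ lies over $p$ and, in the polar case, that $a=\rho$. Hence it determines a unique frame with finite $\theta$, and

$$\theta=(0,z-\gamma(p))/a+o(1),\qquad |d\omega|/a+|d\theta|\preceq|dy|/a+|dT|.\tag{6}$$

The derivative of $T(\omega)$ in the scaled coordinates is infinitesimal. By contraction, two such points $y,y^+$ have unique frames satisfying

$$T(\omega^+)\hat\theta=0,\qquad T(\omega)\hat\theta^+=0.\tag{7}$$

The purpose of (7) is to cancel two terms in the following identity. For $y^+\in\partial\Psi(y)$ and arbitrary frames, put

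$$s=|\theta^+-\theta|,\qquad W=\Psi(y)-a\langle\omega^+,\hat\theta\rangle.$$

Along a family on which all these quantities are differentiable, the subgradient inequality gives $d\Psi=\langle y^+,dy\rangle$. Expanding, we obtain

$$dW=\langle\omega^+,d\omega\rangle+a^+\langle\hat\theta^+,d\omega\rangle-a\langle\hat\theta,d\omega^+\rangle+aa^+\langle\theta^+-\theta,d\theta\rangle-\tfrac12a^+s^2da.\tag{8}$$

**Definition 2.** Fix a positive $\Lambda\in K$, a real $R$, and a small neighborhood $U$ of $\mathfrak s$. A *step* is a tuple $\zeta=(\omega,\theta,\omega^+,\theta^+)$ satisfying (7) and

$$y^+\in\partial\Psi(y),\quad \omega,\omega^+\in U,\quad|\theta|,|\theta^+|\le R,\quad R^{-1}\le a^+/\Lambda(\omega)\le R.$$

Its *energy* is

$$E=\frac{W}{a\Lambda}+\frac{a^+s^2}{4\Lambda}.$$

A *chain* is a sequence of steps, each ending at the point where the next begins. If $\zeta_1$ follows $\zeta$, their *mismatch* is $\nu=|\omega_1-\omega^+|/a^++|\theta_1-\theta^+|$.

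In formulas concerning a step, elements of $K$ are evaluated at its first frame.

**Assertion 5.** *For sufficiently small $U$, there are $w_1<\dots<w_M$ in $K$ and disjoint sets $w_l+\mathcal I_l$, called zones. Each index $l$ is passive or active. For a passive index, $\mathcal I_l=\{0\}$. For an active index, there is a semialgebraic map $\xi_l:\mathfrak s\to\mathfrak s$, with radius comparable to $\Lambda$, such that*

$$T(\omega)\xi_l(\omega)=\nabla(a\Lambda w_l),\qquad \mathcal I_l=\{\kappa\in K:\ |\kappa|\le|h\circ\xi_l-h|\text{ for some finite }h\}.\tag{9}$$

*Two active indices satisfy $|\xi_l-\xi_{l'}|\preceq\Lambda|w_l-w_{l'}|\preceq\Lambda$.*

*Give each step the index of the $w_l$ nearest to $E$, taking the larger in a tie. On a sufficiently small neighborhood of $\mathfrak s$, the following statements hold.*

*(a) Every step satisfies $|\omega^+-\xi_l(\omega)|\le C\Lambda(s+|E-w_l|)$ for every active $l$.*

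*(b) If $w\in K$ lies in no zone, the inequality $E\ge w$ passes from each step to the next; the neighborhood may depend on $w$. In particular, the index never decreases along a chain.*

*(c) In every chain, the number of passive steps, the sum of $s+\nu$, and the sum of $|E-w_l|$ over steps of active index $l$ are at most $C$.*

*(d) If all frames of a chain lie in $\mathfrak s$, then $\sum|h(\omega^+)-h(\omega)|\prec1$ for every finite $h$.*

**Proof.** We derive estimates on $\mathfrak s$ and pass to neighborhoods by saturation.

*1. Steps with a common first frame.* At fixed $\omega$, identity (8) gives $|dE|\le Cs|d(\theta,s\sqrt{a^+/\Lambda})|$. Apply Assertion 3 to $E+r^2$, with an additional variable $0\le r\le s$. We obtain $F$ and $\psi$ such that

$$\operatorname{dist}(E,F)\le Cs,\qquad \psi'\ge1/(Cs)\ \text{ on }[E,E+s^2]\setminus F.\tag{10}$$

For $w\in K$, differentiate $W-a\Lambda w$ along a selection $\zeta(\omega)$, in coordinate directions of length $a$. Relations (5), (7), and (8) give

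$$|T(\omega)\omega^+-\nabla(a\Lambda w)|\le C\Lambda(s+|E-w|).\tag{11}$$

By selection, this holds for all steps. It is trivial if $\dim\Sigma=0$.

Let $\tilde\zeta$ be another step with first frame $\omega$. The map $T(\omega)$ is bi-Lipschitz on $U$. Taking $w\in F$ nearest to $E$, we get

$$|\tilde\omega^+-\omega^+|\le C\Lambda\sigma,\qquad \sigma=s+\tilde s+|\tilde E-E|.\tag{12}$$

The subgradient inequality at $y$ reads

$$\tilde W-W\ge\tfrac12aa^+\big(s^2-|\tilde\theta-\theta^+|^2\big)+a\langle\omega^+-\tilde\omega^+,\hat{\tilde\theta}\rangle.\tag{13}$$

By (7), the last inner product is an arbitrarily small multiple of $|\omega^+-\tilde\omega^+|$ when $U$ is small. Shrinking $U$ preserves (10)–(12). Thus (12), (13), and (13) with the two steps interchanged show that $\tilde E-E$ is finite.

Consequently, if $\omega^+\in\mathfrak s$, then $\tilde\omega^+\in\mathfrak s$. Applying (5) to $T$ between these two frames shows that the last term of (13) is $o(a\Lambda\sigma^2)$.

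*2. Zones.* Call $w\in F$ active if some step with both frames in $\mathfrak s$ has $s+|E-w|\prec1$. Estimate (11) then gives a unique $\xi(\omega)\in U$ satisfying the first equation in (9). It lies within $o(a^+)$ of that step's second frame, so it belongs to $\mathfrak s$. Statement (a) and the estimate for two active values follow from (5), (11), and part 1.

Each $\mathcal I$ in (9) is a convex additive group of infinitesimals. Suppose that $w$ is active and $w'\in F$ lies in its zone. Then $w'$ is active, and $h\circ\xi'-h\circ\xi\prec w'-w$ for every finite $h$. Enlarging $h$ so that $|h\circ\xi-h|\ge|w'-w|$ shows that $\mathcal I'=\mathcal I$. Intersecting cosets of convex groups are nested, so intersecting zones coincide.

Choose one representative $w_l\in F$ of each zone. Elements of a group $\mathcal I_l$ are infinitesimal relative to the distances from $w_l$ to the other representatives. Hence (10) gives, for steps of index $l$,

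$$|E-w_l|\preceq s+\kappa_l\quad\text{with a fixed }0\le\kappa_l\in\mathcal I_l.\tag{14}$$

In particular, passive steps have $s\asymp1$.

*3. Consecutive steps.* Let $\zeta_1$ follow $\zeta$, and let $g$ be a bounded semialgebraic function of a step. Apply Assertion 4 to the sets of values of $(\theta,T(\omega^+),g)$ over the first frame. Enlarge the resulting map $h$ so that it includes $T$ and satisfies $|h\circ\xi_l-h|\ge\kappa_l$ for all active $l$.

There is then a step $\tilde\zeta$ with first frame $\omega$ whose three values are within $\Delta=|h(\omega_1)-h(\omega)|$ of those of $\zeta_1$. Put

$$\lambda=|h(\omega^+)-h(\omega)|,\qquad\mu=|T(\omega_1^+)-T(\omega)|.$$

By (6) and (7), $\nu\preceq\mu$. By (5) and (12),

$$\Delta\le\lambda+o(\mu),\qquad\mu\le\Delta+o(\sigma)+\lambda.$$

Therefore $|\tilde\theta-\theta^+|\le C\lambda+o(\sigma)$. Substitution in (13) gives

$$\tilde E-E\ge\frac{a^+s^2+\tilde a^+\tilde s^2}{4\Lambda}-C\lambda^2-o(\sigma^2).$$

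Since $\tilde E-E$ is finite, the last term can be absorbed:

$$\tilde E-E\ge s^2/C-C\lambda^2.\tag{15}$$

If $\zeta$ has active index $l$, put $\kappa=|h\circ\xi_l-h|$. Then (a), (5), and (14) imply

$$\lambda=\kappa+o(s+\kappa).\tag{16}$$

*4. Proof of (b).* Take $g$ to be the indicator of $E\ge w$. Since $\Delta\prec1$, it has the same value at $\tilde\zeta$ and $\zeta_1$. If $E\ge w>\tilde E$, then (15) gives $s\preceq\lambda\prec1$ and $E-w\preceq\lambda^2$. The index $l$ is therefore active, and (14) and (16) give $w-w_l\preceq\kappa$. Thus $w$ lies in a zone, which proves the first claim. The midpoints between consecutive $w_l$ lie in no zone, which proves the second.

*5. Proof of (c) and (d).* It suffices to treat a chain of constant index $l$. Take $g=\psi(E)$. If $l$ is passive, (10) and (15) show that $g$ increases by at least $1/C$ at each step. This bounds the number of such steps.

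If $l$ is active, let $\Phi$ be a bounded function of $E$ with derivative $\min(\psi',1/\kappa)$, where $1/0=\infty$. It is semialgebraic and has the form $\chi(\omega,\psi(E))$, with $\chi$ 1-Lipschitz in its second argument. By (10), (15), and (16),

$$\Phi(\tilde\zeta)-\Phi(\zeta)\ge s/C-C\kappa.$$

Indeed, if $s$ exceeds a large multiple of $\kappa$, the energy increases by at least $s^2/C$ over an interval where $\Phi'\ge1/(Cs)$. Otherwise it decreases by at most $C\kappa^2$.

Let $H$ be a finite map that includes $h$, the map given by Assertion 4 for $\chi$, and any prescribed finite map. Then

$$|\Phi(\zeta_1)-\Phi(\tilde\zeta)|\le2|H(\omega_1)-H(\omega)|.$$

Choose the signs of the components of $H$ so that $H\circ\xi_l-H\ge0$. Let $\ell$ be their sum, and put $\bar\kappa=\ell\circ\xi_l-\ell\ge\kappa$ and $\eta=s+\bar\kappa$. Relation (16) for both steps gives $\nu\preceq\mu\preceq\eta+\eta_1$. Hence both $H(\omega^+)-H(\omega)$ and $H(\omega_1)-H(\omega)$ equal

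$$(H\circ\xi_l-H)(\omega)+o(\eta+\eta_1).$$

For a large real $C'$, the bounded function $\Phi+C'\ell$ thus increases by at least $\eta/C-o(\eta_1)$. Summation gives $\sum\eta\le C$, which implies (c).

On $\mathfrak s$, all values of $\ell$ are infinitely close. Summing its increments gives $\sum\bar\kappa\prec1$, which implies (d). □

## 4. DISTANCE TO AN APPROXIMATING MANIFOLD

Fix a real sequence with $y_{k+1}\in\partial\Psi(y_k)$, and write $y_k=(p_k,z_k)$.

**Definition 3.** A semialgebraic map $\gamma$ *approximates* the sequence if all $p_k$ with infinite $k$ have one generic type $\mathfrak p$, $D\gamma\prec1$ on $\mathfrak p$, and $\rho_k=|z_k-\gamma(p_k)|$ is negligible at $p_k$ for these $k$.

Fix such a map, and let $K_0$ be the field of $\mathfrak p$. A *normal step* is a tuple $(q,n,q^+,n^+)$ such that

$$q^++n^+\in\partial\Psi(q+n),\qquad n\perp T_{q^+}S,\qquad n^+\perp T_qS,$$

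where $q^+$ lies over a fixed small neighborhood of $\mathfrak p$. As in (7), each pair $y_k,y_{k+1}$ with infinite $k$ defines a normal step, with $n=(0,z_k-\gamma(p_k))+o(\rho_k)$ and similarly for $n^+$. If $n,n^+\ne0$, it is a polar description with $n=a\theta$ and $n^+=a^+\theta^+$.

**Assertion 6.** *Two normal steps with the same $q$ over $\mathfrak p$ and negligible $|n|,|\tilde n|$ satisfy*

$$|q^+-\tilde q^+|\prec|n^+|+|\tilde n^+|.\tag{17}$$

*For each positive $a\in K_0$, there is $\bar a\in K_0$ with $a(p_{k+1})\asymp\bar a(p_k)$ for all infinite $k$.*

**Proof.** By saturation, choose a negligible $\rho>|n|+|\tilde n|$ that exceeds every negligible element of $K_0$. Then $(q,\rho)$ has a polar type. It suffices to consider selections over its field. By Assertion 2, each derivation $\delta=\rho\,\partial/\partial p_i$ satisfies $\delta w\prec w$ on this field.

For $W=\Psi(q+n)-\langle q^+,n\rangle$, we have $\delta W=\langle q^+,\delta q\rangle+\langle n^+,\delta n\rangle$. The two subgradient inequalities give

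$$W-\tilde W\preceq\rho\big(|n^+|+|\tilde n^+|+|q^+-\tilde q^+|\big).$$

Applying $\delta$ to $W-\tilde W$ proves (17).

If, in addition, both steps end over $\mathfrak p$ with negligible normal parts, (4) and (17) give $a(q^+)\sim a(\tilde q^+)$. By saturation, these values differ by at most a factor of two on some semialgebraic set containing all such steps. A selection from this set defines $\bar a$. □

Let $I$ be the set of positive $a\in K_0$ such that $\rho_k\le a(p_k)$ for all large $k$, and let $J$ consist of the other positive elements. In Assertions 7 and 8 we assume that

$$\rho_k\ne0\text{ infinitely often},\qquad a\in I\ \Rightarrow\ a/2\in I.\tag{18}$$

By saturation, some infinite $k$ has $\rho_k>a(p_k)$ for all $a\in J\cup\{0\}$. The frame over $p_k$ with radius $\rho_k$ has a polar type $\mathfrak s$, determined by the cut $(J,I)$. Every neighborhood of $\mathfrak s$ contains an *annulus*

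$$p\in\mathfrak p,\qquad a_-(p)<a<a_+(p),\qquad a_-\in J\cup\{0\},\quad a_+\in I\cup\{\infty\}.$$

We say that $y_k$ lies in the annulus if $(p_k,\rho_k)$ does. The sequence can leave an annulus only through its inner boundary, and our aim is to exclude this.

Take a finite $1/10$-net $\{e_i\}$ of the unit sphere. Let $\Gamma_i(q,a)$ be the supremum of $|n^+|$ over normal steps from $q$ with $|n|\le a$ and with the direction of $n^+$ within $1/5$ of $e_i$. The supremum of the empty set is zero. When $\rho_k\ne0$, choose $e_{i(k)}$ within $1/10$ of the direction of $(0,z_k-\gamma(p_k))$.

**Assertion 7.** *If $y_k$ lies in a sufficiently small annulus, its normal step satisfies*

$$|n^+|\ge\Gamma_{i(k)}(q,|n|)/C.$$

*If also $\rho_{k+1}\ne0$, then $\Gamma_{i(k)}\preceq\Gamma_{i(k+1)}$ on $\mathfrak s$.*

**Proof.** Over $(q,a)\in\mathfrak s$, select a step occurring in the definition of $\Gamma_i$. Select another with $|\tilde n|=a$ and the direction of $\tilde n$ within $1/5$ of $e_i$. Suppose that $|\tilde n^+|\prec|n^+|$.

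Evaluate the second selection at $(q,2a)$ instead, which changes $|\tilde n^+|$ by a finite factor. Monotonicity of $\partial\Psi$ and (17) give

$$0\le-\langle\tilde n-n,n^+\rangle+o(a|n^+|)<0.$$

Thus $|n^+|\preceq|\tilde n^+|$, and selection and saturation prove the first claim. The second follows from $|n^+|\le\Gamma_{i(k+1)}(q,|n|)$, once the annulus is so small that each infinite ratio of two $\Gamma_i$ exceeds $C$. □

**Assertion 8.** *For infinite $k$, the point $y_k$ lies in every annulus.*

**Proof.** Suppose not. If $J$ is empty, then $\rho_k=0$ infinitely often. But after a step from $\rho_k=0$ to $\rho_{k+1}>0$, we have $\Gamma_{i(k+1)}\ne0$, and Assertion 7 prevents a return to zero. So assume that $J\ne\emptyset$. We shall show that repeated returns force the energy to decrease, contrary to Assertion 5(b) for ball frames.

*1. Choice of scales.* A nonzero polynomial in $a$ over $K_0$ has one dominant monomial on $\mathfrak s$. Hence each $\Gamma_i$ other than $0$ and $\infty$ satisfies $\Gamma_i\sim\lambda_i(q)a^{\mu_i}$ with rational $\mu_i$. Monotonicity in $a$ gives $\mu_i\ge0$.

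For each $i$ with $\mu_i=1$, apply Assertion 5 with $\Lambda=\lambda_i(q)a$ and a large $R$. Fix an annulus on which all the resulting estimates hold. Arrange also, using (5), that each difference $d=w_{l'}-w_l>0$ changes by a bounded factor when $a$ is doubled. In the rest of this proof, $C$ depends only on these choices.

Take a real $\varepsilon>0$ that is small relative to these constants. Shrink the annulus so that each infinitesimal difference $d$ is at most $\varepsilon$ on it. If $l<l'$ are active and $d\asymp1$, then (9) shows that the radius of $\xi_{l'}$ exceeds that of $\xi_l$ by

$$\partial_a(a\Lambda d)\ge\Lambda/C,\tag{19}$$

and we require this on the annulus too.

Choose $a_0\in J$ with $a_0>2a_-$ such that $t_k=\log(\rho_k/a_0(p_k))\le0$ infinitely often. The sequence $t_k$ is unbounded above, because $J$ is closed under doubling. Constants $C_0,C_1$ may depend on $a_0$.

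*2. The increments of $t_k$ are bounded above a fixed level.* Consider an *excursion*, that is, a maximal interval of infinite indices with $t_k>0$. Put $\beta_i=\Gamma_i(q,a_0(q))/\bar a_0(q)$. For $k$ in the excursion and $i=i(k)$, the definition of $\Gamma_i$ and Assertion 7 give

$$t_k\le\mu_i\max(t_{k-1},0)+\log\beta_i(p_{k-1})+C_0,\qquad t_{k+1}\ge\mu_it_k+\log\beta_i(p_k)-C_0.$$

At the first index, the first inequality gives $1\preceq\beta_i$. The order of magnitude of $\beta_{i(k)}$ never decreases. If it became infinite, the second inequality would prevent the excursion from ending. Thus all these $\beta_i$ are comparable to 1, and $\mu_{i(k)}$ is nondecreasing.

When $t_k$ first exceeds a sufficiently large $C_1$, the first inequality forces $\mu_{i(k)}\ge1$. If $\mu_{i(k)}>1$ while $t_k>C_1$, the excursion again cannot end. So $\mu_{i(k)}=1$ whenever $t_k>C_1$.

Multiply $a_0$ by a large real constant. Then every step with $\max(t_k,t_{k+1})>0$ satisfies $|t_{k+1}-t_k|\le C_0$. All these steps are polar steps in the sense of Definition 2, for a single one of the functions $\Lambda$ from part 1.

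*3. Two opposite crossings.* Put

$$t(\omega)=\log(a/a_0(q)),\qquad\varphi_l=t\circ\xi_l-t,$$

extending $a_0$ to a positive semialgebraic function if necessary. The sign of $\varphi_l(q,ra_0(q))$ is a semialgebraic condition on $(q,r)$. After another real rescaling of $a_0$, it is constant for all finite $r\ge1$.

For a step of active index $l$ with finite $t$, Assertion 5(a) gives

$$|t(\omega_1)-t(\omega)-\varphi_l(\omega)|\le C\big(s+\nu+|E-w_l|\big).\tag{20}$$

Fix a large real $L$. The sequence $t_k$ alternately descends from $L$ to 0 and ascends from 0 to $L$. From a descent through the next ascent, $t_k\le L+C_0$. From an ascent through the next descent, the steps form a polar chain.

Divide $[0,L]$ into bands of length $2C_0+3$. For each band, choose in each ascent and descent a *crossing*: a run of steps that start in the band and traverse its middle interval of length 3. By Assertion 5(b) and (c), all but boundedly many crossings in a given ascent or descent have a constant active index and satisfy

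$$\sum\big(s+\nu+|E-w_l|\big)\le\varepsilon.\tag{21}$$

For large $L$, each descent and the next ascent therefore have such crossings in a common band. Denote their indices by $l'$ and $l$, respectively. By (20), $\varphi_{l'}<0<\varphi_l$.

The index chosen in the following descent is greater than $l$: indices do not decrease along a polar chain, and the signs differ. There are only finitely many indices, so some such pair has $l<l'$. Fix this pair and put $d=w_{l'}-w_l$. Inequality (19) would give $\varphi_{l'}>\varphi_l$, so $d\le\varepsilon$. The estimate $|\xi_l-\xi_{l'}|\le C\Lambda d$ gives

$$|\varphi_l|+|\varphi_{l'}|\le Cd.\tag{22}$$

This holds at every frame in the band for which one of $\xi_l,\xi_{l'}$ lies over $\mathfrak p$ and has finite $t$, in particular along both crossings.

*4. Two selected steps.* Let $[\tau_0-1,\tau_0]$ be the middle unit interval of the band. Describe all iterations from the first crossing through the second by ball frames of radius $e^{\tau_0}a_0$, marking this description by a superscript $B$. These steps form a chain with $\Lambda^B=e^{\tau_0}\bar a_0$. By Assertion 5, the sum of $s^B$ is finite, and the sum of $|h(\omega^{B+})-h(\omega^B)|$ is infinitesimal for every finite $h$.

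By (20)–(22), the sum of $d$ over the steps of either crossing that start in $[\tau_0-1,\tau_0]$ is at least $1/C$. Averaging with weights $d$ yields, in each crossing, such a step with

$$s+|E-w_m|\le C\varepsilon d,\qquad s^B\preceq d,\qquad h(\omega^{B+})-h(\omega^B)\prec d\quad\text{for every finite }h.\tag{23}$$

Here $m\in\{l,l'\}$ is the index of the step, and saturation makes the last condition simultaneous in $h$.

*5. Comparison of energies.* Put $V_m=a\Lambda w_m$ and $D=V_{l'}-V_l$. Fix the points $y,y^+$ of one selected step. For levels $\tau,\tau^+$, describe these points by frames on the hypersurfaces $t=\tau$ and $t=\tau^+$, using the tangent projectors of these hypersurfaces in (7).

The polar description is of this form, with $\tau\le\tau_0$ and $\tau^+-\tau\preceq d$. Deform it into the description $B$ by first moving $\tau^+$ to $\tau$ and then raising both levels to $\tau_0$.

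Throughout the deformation, $s\preceq d$. To see this, describe each point using the tangent projector of its own frame. The resulting pair $(\theta,T)$ is a bounded semialgebraic function of $(q^B,\theta^B,e^\tau)$, Lipschitz in the last two arguments. By Assertion 4 and (23), its values for $y$ and $y^+$ differ by $O(d)$. By (6), passing to the crossed conditions (7) changes these values by $O(d)$.

Write $\xi_m(\omega)=(\xi^q,\xi^a)$. For descriptions with variable levels, (8) and (9) give

$$\begin{aligned}d(W-V_m)={}&\langle\omega^+-\xi_m,d\omega\rangle\\&+aa^+\Big[\tfrac12(|\theta^+|^2-1)\,d\tau-\tfrac12(|\theta|^2-1)\,d\tau^++\langle\theta^+-\theta,d\theta\rangle-\tfrac12s^2\frac{da}{a}\Big].\end{aligned}\tag{24}$$

First apply (24) to selections of such descriptions over $K_0$, differentiating by $a_0\,\partial/\partial p_i$. By (4), the bracket is $O(s+|\tau-\tau^+|)$. Selection gives

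$$|q^+-\xi^q|\preceq a^+\big(s+|\tau-\tau^+|\big)+|W-V_m|/a+o(|a^+-\xi^a|).$$

As long as $W-V_m\preceq D$, the point $\xi^q$ is therefore at negligible distance from $q^+$, and

$$\log(\xi^a/a^+)=\varphi_m+\tau-\tau^++o(|q^+-\xi^q|/a^+).$$

Together with (22), these estimates give $|\omega^+-\xi_m|\preceq a^+d$.

Now apply (24) along the deformation. Per unit change of the levels, the base points move by $o(a)$ and $o(a^+)$, while $d\theta=-\theta\,d\tau+o(1)$. Thus

$$d(W-V_m)=a(a^+-\xi^a)\,d\tau+\tfrac12aa^+(|\theta|^2-1)(d\tau-d\tau^+)+o(D)\big(|d\tau|+|d\tau^+|\big).$$

In the first stage, $d\tau=0$ and $|\theta|=1+o(1)$, so the total change is $o(D)$. In the second stage, the derivative is

$$aa^+(1-e^{\varphi_m})+o(D).$$

By (22) and (23), $|W-V_m|$ cannot reach a sufficiently large real multiple of $D$. Hence the provisional bound $W-V_m\preceq D$ persists. Up to $o(D)$, the quantity $W-V_m$ decreases for $m=l$ and increases for $m=l'$.

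Finally, $(s^B)^2\le C\varepsilon d$. For infinitesimal $d$ this follows from (23). Otherwise (6), (22), and (23) give $s^B\le Cd$.

Let $\hat w_m$ be the restriction of $V_m/(a\Lambda^B)$ to the ball frames, and put $\hat d=\hat w_{l'}-\hat w_l\asymp d$. For small $\varepsilon$ we have obtained

$$E^B\ge\hat w_l+\tfrac34\hat d\ \text{ at the earlier step},\qquad E^B\le\hat w_l+\tfrac14\hat d\ \text{ at the later step},\tag{25}$$

with $E^B-\hat w_l\preceq d$ at both.

*6. Contradiction.* By Assertion 5(b) and (25), every level $\hat w_l+r\hat d$ with real $r\in[1/3,2/3]$ lies in a zone of the ball description. Two of them lie in the same zone $w+\mathcal I$. This zone is active, contains $\hat w_l$, and has $\hat d\in\mathcal I$.

Let $\xi$ be its map. Choose a finite $h$ with $\kappa=|h\circ\xi-h|\ge\hat d+|\hat w_l-w|$. At a selected step, Assertion 5(a) and (5) give $h(\omega^{B+})-h(\xi(\omega^B))\prec\kappa$. Hence $|h(\omega^{B+})-h(\omega^B)|\sim\kappa\ge\hat d$, contrary to (23). □

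**Assertion 9.** *For every approximating map $\gamma$, one of the following holds.*

*(i) $\rho_k=0$ for all large $k$.*

*(ii) For some positive negligible $a_\gamma\in K_0$, the vector $(z_k-\gamma(p_k))/a_\gamma(p_k)$ tends to a unit vector $e_\gamma$.*

*(iii) All $(p_k,\rho_k)$ with infinite $k$ have one polar type, and $(z_k-\gamma(p_k))/\rho_k$ converges.*

**Proof.** Suppose that $a\in I$ and $a/2\notin I$. Then $a$ is negligible. Use ball frames of radius $a$, with $\Lambda=\bar a$. Assertion 5(c) and (6) show that $(z_k-\gamma(p_k))/a(p_k)$ converges. The limit is nonzero, which gives (ii) after rescaling $a$.

Otherwise, either (i) or (18) holds. Under (18), Assertion 8 gives a single polar type. By Assertion 7, the order of magnitude of $\Gamma_{i(k)}$ stabilizes, and $\rho_{k+1}\asymp\Gamma_{i(k)}(p_k,\rho_k)$. Assertion 5(c), with such a $\Gamma_i$ as $\Lambda$, gives (iii). □

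## 5. NON-OSCILLATION OF GRADIENT ITERATIONS

**Theorem 1.** *Let $\Psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex and semialgebraic, and let $y_{k+1}\in\partial\Psi(y_k)$ for all $k$. Then every semialgebraic set contains $y_k$ either for all sufficiently large $k$ or for only finitely many $k$.*

**Proof.** We must show that all $y_k$ with infinite $k$ have one type. Among all orthogonal coordinate systems, take the largest $j=\dim p$ for which an approximating map exists. The value $j=0$ is always possible. If some approximating map satisfies (i) of Assertion 9, we are done.

Suppose that one satisfies (iii). Rotate the $z$-coordinates so that the limiting direction is the first axis. Then $z_{k,1}-\gamma_1(p_k)\sim\rho_k$, so the points $(p_k,z_{k,1})$ have one generic type. Displacements of size $o(\rho_k)$ preserve this type. The remaining components of $\gamma$ thus approximate the sequence with $j+1$ base coordinates, contrary to maximality.

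It remains to exclude the case in which every approximating $\gamma$ satisfies (ii). By (4), a map at negligible distance from an approximating map is also approximating. In particular, $\tilde\gamma=\gamma+a_\gamma e_\gamma$ is approximating, with $a_{\tilde\gamma}\prec a_\gamma$. Put

$$\mathcal X=\{(p,z):\ p\in\mathfrak p,\ |z-\gamma(p)|\le2a_\gamma(p)\text{ for every approximating }\gamma\}.$$

This set contains all $y_k$ with infinite $k$. Using $\tilde\gamma$, we see that its points satisfy $|z-\gamma(p)|\sim a_\gamma(p)$. Therefore $\mathcal X$ is preserved by displacements smaller than every $a_\gamma(p)$. Also, no point of $\mathcal X$ has $z$ equal to a semialgebraic function of $p$, since that function would be approximating.

Choose $y\in\mathcal X$ of minimal transcendence degree $j'$ over $\mathbb R$. Then $j'>j$, and $y$ is a generic point of a $j'$-dimensional variety. After a real orthogonal change of coordinates, $y=(p',\gamma'(p'))$, where $p'$ is generic and $D\gamma'\prec1$. We keep the letter $p$ for the old base coordinates.

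Let $O$ be any neighborhood of the type of $p'$ on which $\gamma'$ is smooth and $|D\gamma'|\le1$. The distance from $p'$ to the complement of $O$ is at least $a_\gamma(p)$ for some $\gamma$. Otherwise, following the graph to a nearest boundary point would produce a point of $\mathcal X$ in the frontier of the graph. That frontier has dimension less than $j'$, contrary to the choice of $y$. Consequently, a number smaller than every $a_\gamma(p)$ is negligible at $p'$. The same holds at every point of the type of $y$.

For infinite $k$, saturation gives a point $\tilde y_k$ of this type with old base coordinate $p_k$. Both $y_k$ and $\tilde y_k$ lie in $\mathcal X$, so their distance is smaller than every $a_\gamma(p_k)$. Hence the new base coordinate of $y_k$ has the type of $p'$, and the deviation of $y_k$ from the graph of $\gamma'$ is negligible. Thus $\gamma'$ approximates the sequence, again contrary to maximality. □

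**Corollary.** *The conclusion of Theorem 1 holds for gradient descent with a fixed step $0<\alpha\le1/L$ on a semialgebraic function $f$ with $L$-Lipschitz gradient. It also holds for every exact proximal sequence*

$$y_{k+1}\in\mathop{\rm argmin}_y\big[f(y)+|y-y_k|^2/(2\alpha)\big]$$

*of a semialgebraic function $f$, for any fixed $\alpha>0$.*

**Proof.** Take $\Psi(y)=|y|^2/2-\alpha f(y)$ in the first case, and the convex conjugate of $|y|^2/2+\alpha f(y)$ in the second. □

The iteration $y_{k+1}=-y_k$ shows that convexity of $\Psi$ cannot be omitted.

## 6. CONVERGENCE OF THE ITERATIVE PROCESS

**Theorem 2.** *Suppose that $\mathcal A$ is surjective and that the primal problem in (1) is strictly feasible and has a finite optimal value $f_*$. For every $\alpha>0$ and $x_0\in\operatorname{int}\mathcal K$, process (2) has the following properties.*

*(a) The points $x_k$, $k\ge1$, are strictly feasible, their objective values decrease to $f_*$, and $u_k$ converges to a dual optimal solution.*

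*(b) If the primal optimum is attained, then $x_k$ converges to a point in the relative interior of the optimal set, and*

$$\sum_{k\ge1}\big(\langle c,x_k\rangle-f_*\big)<\infty,\qquad\langle c,x_k\rangle-f_*=o(1/k).$$

**Proof.** We return to ordinary real asymptotic notation. By Assertion 1, Theorem 1 applies to $Y_k$. Since $Y_{k+1}$ is a semialgebraic function of $Y_k$, every semialgebraic function of $Y_k$ is eventually monotone in $k$. If such a function is bounded, its increments are absolutely summable.

Write $G_k=G(u_{k+1})$, so that $Y_k=G_kY_{k+1}$. Feasibility gives, for $k\ge1$,

$$\alpha\langle c,x_k-x_{k+1}\rangle=\langle Y_{k+1},(G_k-I)^2(G_k+I)Y_{k+1}\rangle\ge|Y_k-Y_{k+1}|^2.$$

So the objective does not increase, and $|Y_k|=O(\sqrt k)$. Moreover,

$$\alpha\big(\langle c,x_{k+1}\rangle-\langle b,u_{k+1}\rangle\big)=\langle X_{k+1},G_k-I\rangle\le\tfrac12\big(|Y_k|^2-|Y_{k+1}|^2\big).\tag{26}$$

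The right side has nonpositive upper limit, since $|Y_k|$ is eventually monotone. Hence

$$\langle\bar X,G_k-I\rangle=\langle X_{k+1},G_k-I\rangle+\alpha\langle c,\bar x-x_{k+1}\rangle$$

is bounded above. Both $\bar X$ and $G_k$ are positive definite, so $G_k$ is bounded. Therefore $G_k$ and $u_k$ converge.

Choose singular value decompositions $Y_k=Q_k\operatorname{Diag}(\sigma_{i,k})R_k^\top$ semialgebraically in $Y_k$. The increments of $Q_k$ and $R_k$ are summable. Put $r_{i,k}=\sigma_{i,k}/\sigma_{i,k+1}$. By (3),

$$(Q_k^\top G_kQ_{k+1})_{ij}=\frac{\sigma_{i,k}}{\sigma_{j,k+1}}(R_k^\top R_{k+1})_{ij}.$$

The diagonal entries show that the $r_{i,k}$ are bounded. An off-diagonal entry with $\sigma_{i,k}\le\sigma_{j,k}$ is then at most $C|R_{k+1}-R_k|$ in absolute value. The matrix on the left is symmetric up to a summable error, so the other off-diagonal entries are summable too. Thus

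$$G_k=Q_k\operatorname{Diag}(r_{i,k})Q_k^\top+\mathcal E_k,\qquad\sum_k|\mathcal E_k|<\infty.\tag{27}$$

Each $r_{i,k}$ converges. A limit below 1 would make $\sigma_{i,k}$ grow exponentially, contrary to $|Y_k|=O(\sqrt k)$. Therefore $\lim G_k-I$ is positive semidefinite, and $u_\infty=\lim u_k$ is dual feasible. By (26) and weak duality,

$$f_*\le\lim\langle c,x_k\rangle\le\langle b,u_\infty\rangle\le f_*.$$

This proves (a).

Let $x_*$ be any optimal solution, and put $m_{i,k}=(Q_k^\top X_*Q_k)_{ii}\ge0$. Denote by $\varkappa>0$ the normalizing factor of the trace. Since $\alpha\langle c,x_{k+1}-x_*\rangle=\langle X_{k+1}-X_*,G_k-I\rangle$, relations (26) and (27) give

$$\frac{\alpha}{\varkappa}\big(\langle c,x_{k+1}\rangle-f_*\big)+\sum_i\Big[\tfrac12(\sigma_{i,k+1}^2-\sigma_{i,k}^2)+m_{i,k}(r_{i,k}-1)\Big]\le C|\mathcal E_k|.\tag{28}$$

Each $\sigma_{i,k}$ is eventually monotone, so there are three cases.

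* If it has a finite positive limit, its bracket in (28) is absolutely summable.
* If it tends to zero, the first term of its bracket is summable and the second is eventually nonnegative.
* If it tends to infinity, its bracket is eventually at least $(\sigma_{i,k+1}^2-\sigma_{i,k}^2)/4$.

Summing (28) excludes the third case. Thus $x_k$ converges to an optimal solution $x_\infty$. The same summation shows that the objective gaps are summable, and monotonicity then makes them $o(1/k)$.

If $\sigma_{i,k}\to0$, we also obtain $\sum_km_{i,k}(r_{i,k}-1)<\infty$, whereas $\sum_k(r_{i,k}-1)=\infty$. The convergent sequence $m_{i,k}$ must therefore tend to zero. It follows that $\ker X_\infty\subset\ker X_*$ for every optimal $x_*$. Hence $x_\infty$ lies in the relative interior of the optimal set. □

If the hypotheses of [3, Theorem 1] also hold, the primal solution is unique. Process (2) then enters, from any interior starting point, the region in which the primal Newton method of [3] converges superlinearly.
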